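# A Divergent Sequence of Minimum Norm Networks and the Stabilizing Effect of Edge Convexity

Claude

*Autonomous unpublished manuscript*

We construct Delaunay triangulations of the unit square, with angles bounded below and mesh size tending to zero, on which Nielson's minimum norm networks for $x^2+y^2$ are unbounded. The edge convex minimum norm networks for the same data converge with order two. More generally, for samples of a strongly convex $C^2$ function on a convex polygon, we bound the second derivative of the edge convex network using only the bounds on the Hessian, the smallest angle, and the number of interior edges joining two boundary vertices.

## 1. Introduction

Nielson [8] interpolates values given at scattered points of $R^2$ by triangulating the points, defining the interpolant on the edges, and then filling in the triangles. We are concerned with the middle step, and with two ways of carrying it out.

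(i) *The minimum norm network* $F$ of [8] minimizes the integral of $(F'')^2$ over the edges, among all interpolating curve networks with a tangent plane at each vertex. The same minimization is used by Renka and Cline [10] to estimate gradients.

(ii) *The edge convex minimum norm network* $F_c$ of Andersson, Elfving, Iliev, and Vlachkova [1] minimizes the same integral under the additional condition of convexity on every edge.

At the end of [1] it is reported that, in experiments with many points, the two networks typically could not be told apart. We ask whether this has to happen. If a smooth, strongly convex function is sampled more and more densely, on triangles that do not degenerate, must $F$ and $F_c$ approach each other?

The univariate theory suggests that they must. There $F$ is the natural cubic spline, and $F''$ is an orthogonal projection of the second derivative of the sampled function onto linear splines. Such projections have maximum norm at most 3 for all knots (Ciesielski [2]), so the error is always of second order. In two variables, second order bounds for minimal energy splines on quasi-uniform triangulations are due to von Golitschek, Lai, and Schumaker [5]. The closest negative result we know is that of Oswald [9]. He showed, using triangles that degenerate, that the orthogonal projections onto bivariate linear splines are not uniformly bounded.

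For networks, Vlachkova has studied the computation of $F_c$ [11], the $L^2$ error of $F$ with a constant depending on the triangulation [12], and other norms [13, 14]. We have not found earlier results on the convergence of either network under an angle condition alone.

The answer to our question is negative, and it is the unconstrained network that fails. By Theorem 2.1, $F$ can be unbounded for data from the paraboloid, on Delaunay triangulations whose angles stay above a fixed positive number. Every surface containing the network is then unbounded too, whichever blending is used.

In Section 3 we show that the constraint removes the instability. For a strongly convex function, Theorem 3.1 bounds $F_c''$ uniformly and gives a local second order error estimate up to the boundary. It assumes a lower bound for the angles and an upper bound for the number of *chords*, that is, interior edges with both ends on the boundary. No quasi-uniformity is required.

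*Remark* 1.1. The angle bound produced by our construction is extremely small, and the triangulations are strongly graded. On quasi-uniform triangulations $F$ does converge (Proposition 2.1), in agreement with the experiments in [1]. We do not know the largest angle for which divergence is possible, nor whether the restriction on chords in Theorem 3.1 is needed.

## 2. The Unconstrained Network

Let $T$ be a triangulation of a convex polygon $D$, with vertices $V_i$. The edge from $V_i$ to $V_j$ is $e_{ij}$, its length is $L_{ij}$, and its unit direction is $u_{ij}$. The union of the edges is $E$, and $h_i=\max_j L_{ij}$. Primes denote derivatives with respect to arc length along edges. If all angles are at least $\theta$, then at most $2\pi/\theta$ edges meet at a vertex, and

$$h_i\le C(\theta)L_{ij},\qquad |w|\le C(\theta)\max_j|u_{ij}\cdot w|\quad (w\in R^2). \tag{2.1}$$

The data are the values $f(V_i)$ of a function $f\in C^2(D)$. The class $C(E)$ consists of the networks $F$ that interpolate them, have $F''\in L^2(E)$, and have a tangent plane at each vertex. The last condition means that there are vectors $v_i\in R^2$, the *gradient errors*, such that

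$$(F-f)'_{ij}(0)=u_{ij}\cdot v_i, \tag{2.2}$$

where the left side is the derivative at $V_i$ along $e_{ij}$. Nielson's problem is

$$\textit{minimize } \sigma(F)=\int_E (F'')^2\,dt \textit{ over } C(E). \qquad(\mathbf P)$$

A *field* $w$ assigns a vector $w_i\in R^2$ to each vertex. On an edge $e=e_{ij}$ of length $L$ we write $\alpha=u_{ij}\cdot w_i$ and $\beta=u_{ij}\cdot w_j$. Let $\psi_w$ be the cubic on $e$ with end values zero and end slopes $\alpha,\beta$, and put

$$q_e(w)=\frac14\int_e(\psi_w'')^2\,dt=\frac{\alpha^2+\alpha\beta+\beta^2}{L},\qquad b_e(w)=-\frac12\int_e f''\psi_w''\,dt. \tag{2.3}$$

We shall often use that $q_e(w)\ge \frac34\max(\alpha^2,\beta^2)/L$. Let $q$ and $b$ be the sums over all edges, and let $q(\cdot,\cdot)$ be the symmetric bilinear form of $q$.

For prescribed gradient errors $v$ the best network is $F_0+\psi_v$, where $F_0$ is the cubic Hermite interpolant of $f$ on each edge. Since $\sigma(F_0+\psi_v)=\sigma(F_0)+4q(v)-4b(v)$, the solution $F$ of $(\mathbf P)$ is determined by

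$$2q(v,w)=b(w)\qquad\text{for all fields } w. \tag{2.4}$$

This is the linear system of [8], written for the errors. A standard decay argument (cf. Demko [3]) shows what a counterexample must look like.

**Proposition 2.1.** *Let all angles be at least $\theta$ and let $|f''|\le1$ on $E$. Let $\ell_k$ be the total length of the edges having an end point within $k$ steps of $V_i$. Then the solution of $(\mathbf P)$ satisfies*

$$|v_i|\le C(\theta)\,h_i^{1/2}\sum_{k\ge0}2^{-k}\ell_k^{1/2}.$$

*In particular, if all edge lengths are comparable to $h$, then $\max_E|F-f|=O(h^2)$.*

*Proof.* Give the fields the Hilbert norm $\|w\|^2=\sum_i\|w_i\|_i^2$, where $\|w_i\|_i^2=\sum_j(u_{ij}\cdot w_i)^2/L_{ij}$. By (2.3), $q(w)=\langle w+Jw,w\rangle$, where $J$ is symmetric, couples only neighbours, and has norm at most $1/2$.

Write $b(w)=2\langle g,w\rangle$. From $|b_e(w)|\le|\alpha|+|\beta|$ we get $\|g_i\|_i^2\le\frac14\sum_jL_{ij}$. Now $v=\sum_k(-J)^kg$, and $(J^kg)_i$ depends only on the values of $g$ within $k$ steps of $V_i$. Hence $\|v_i\|_i\le\sum_k2^{-k}\ell_k^{1/2}$, and (2.1) gives the estimate. In the quasi-uniform case $\ell_k=O((k+1)^2h)$, so $v_i=O(h)$ and $F-f=(F_0-f)+\psi_v=O(h^2)$. ∎

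Thus the total edge length has to grow exponentially with the number of steps. For the rest of this section $f(x,y)=x^2+y^2$, so that

$$b_e(w)=\alpha-\beta .$$

Recall that $T$ is a Delaunay triangulation if no circumdisc of its triangles has a vertex in its interior. Every triangle whose closed circumdisc contains no further vertex then belongs to $T$. When the Delaunay triangulation is unique, the data from $f$ are strictly convex with respect to it, in the sense of [1].

**Theorem 2.1.** *There are constants $\theta_0>0$ and $c>0$ such that, for every sufficiently large integer $N$, the unit square has a triangulation $T_N$ with the following properties.*

(i) *$T_N$ is the unique Delaunay triangulation of its vertices.*

(ii) *Its angles are at least $\theta_0$, its edges have length at most $3/N$, and it has at most four chords.*

(iii) *The minimum norm network for $f=x^2+y^2$ satisfies $\max_E|F-f|\ge c\,2^N/N^2$.*

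The vertex set will be built recursively. A central vertex, the hub, faces many small copies of the configuration across an empty disc. The sizes of these copies add up to a large number $\Lambda$. Each copy is attached to the circle by nearly tangential edges, which act as levers. As a result the error at the hub, relative to the size of the configuration, gains a factor of order $\sqrt\Lambda$ in each generation. We need four lemmas.

Let $\Delta$ be the open unit disc centred at $(0,1)$, and let $\Gamma$ be its boundary. Let $U$ be the closed disc of radius $1/10$, and $U'$ the open disc of radius $1/5$, both centred at $(1,1)\in\Gamma$. Put

$$Z=U\setminus\Delta,\qquad W=U'\setminus(U\cup\overline\Delta),\qquad K=\overline\Delta\cup\overline{U'}.$$

The first lemma is suggested by the circles of Ford [4].

**Lemma 2.1.** *There are finitely many disjoint closed discs $\Omega_j\subset\operatorname{int}U$, externally tangent to $\Gamma$, with radii $2r_j$, such that each $1/r_j$ is an integer and $\Lambda:=\sum_jr_j\ge160^2$.*

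*Proof.* Take the arc of $\Gamma$ of length $1/10$ centred at $(1,1)$, and suppose that finitely many discs have been chosen. Remove open arcs of total length at most $1/20$ around their points of contact. What remains has positive distance from these discs.

For small $r$, with $1/r$ an integer, the remainder contains at least $1/(200r)$ points at mutual distance at least $5r$. The discs of radius $2r$ externally tangent at these points may be added to the family. This increases $\sum r_j$ by at least $1/200$, and the step can be repeated. ∎

Fix these discs, and note that $r_j\le1/40$. Let $p_j$ be the point of contact of $\Omega_j$, let $n_j$ be the outer unit normal of $\Gamma$ there, and let $\tau_j$ be a unit tangent. We have

$$p_j=2\sin\varphi_j\,(\cos\varphi_j,\sin\varphi_j),\qquad (\cos\varphi_j,\sin\varphi_j)\cdot n_j=\sin\varphi_j, \tag{2.5}$$

where $\sin\varphi_j$ and $\cos\varphi_j$ lie in $[2/3,3/4]$ because $p_j\in U$. Set $s_j=r_j/\sqrt\Lambda$ and $c_j=(1-s_j^2)^{1/2}$, and define the similarities

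$$S_j(x,y)=p_j+s_j^2(c_j\tau_j+s_jn_j)+r_j(x\tau_j+yn_j). \tag{2.6}$$

The disc $S_j^{-1}(\Omega_j)$ has radius 2, and its centre is within $1/40$ of $(0,2)$. The squared distance from this centre to $(0,1)$ is $1-2s_j^3/r_j+s_j^4/r_j^2<1$. Hence the interior of the disc contains both $\overline{U'}$ and $\overline\Delta$. We may therefore fix an open set $P\supset K$ with

$$S_j(\overline P)\subset\operatorname{int}\Omega_j\qquad\text{for all } j. \tag{2.7}$$

It lies within distance 5 of the origin.

**Lemma 2.2.** *There is a finite set $Y\subset W$ such that every closed disc which meets $Z$, and has no point of $Y$ in its interior, is contained in $P$.*

*Proof.* Let $y_1,y_2,\dots$ be dense in $W$. If the lemma is false, then for each $k$ there is a closed disc which meets $Z$, is not contained in $P$, and has none of $y_1,\dots,y_k$ in its interior. Shrinking it towards one of its points in $Z$, we may assume that it lies in $\overline P$ and meets $\partial P$. A subsequence converges to a disc $D_0$ which meets $Z$, is not contained in $K$, and whose interior misses $W$.

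The set $\operatorname{int}D_0\setminus\overline\Delta$ is connected, and its closure is $D_0\setminus\Delta$. It therefore has points in $U'$ and points outside $\overline{U'}$. So it meets the annulus $U'\setminus U$, and hence $W$, a contradiction. ∎

Let $M$ be a large common multiple of the numbers $1/r_j$, and put $\eta=M^{-4}$. Until $M$ is fixed, the constants $C$ and those implied by $O(\cdot)$ depend only on the discs $\Omega_j$ and on $P$ and $Y$. Let $I$ consist of

- the *hub* $o=(0,\eta)$;
- the *pin*, formed by the vertices of an equilateral triangle of side $\eta^2$, one of which is $(0,-\eta)$;
- for each $y\in Y$, the vertices of an equilateral triangle of side $\eta$, one of which is $y$.

These equilateral triangles will be called *small*. The *chain* $C_j$ consists of $Mr_j$ successive points of $\Gamma$, starting at $p_j$, with consecutive points at distance $\eta$. It lies within $M^{-3}$ of $p_j$. Define

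$$X_0=I,\qquad X_{l+1}=I\cup\bigcup_j\bigl(C_j\cup S_j(X_l)\bigr).$$

For large $M$ we have $I\subset P\setminus U$, and then (2.7) gives $X_l\setminus I\subset Z$ for all $l$.

Let $N\ge5$, $h=1/N$, and $k\ge1$. In the square grid of spacing $h$ on $[0,1]^2$ choose a cell at distance at least $2h$ from the boundary. Let $x_0$ be its centre and put $S(x)=x_0+hx/20$. We take

$$\mathcal V=\{\text{grid points}\}\cup S(X_k),$$

and let $T$ be *any* Delaunay triangulation of $\mathcal V$.

A *block of height* $l$ is a set $X=SS_{j_1}\cdots S_{j_{k-l}}(X_l)$. We view each block in its own coordinates, in which it is $X_l$. The points of $I$ are its *outer* points, and the others are its *inner* points. If $l\ge1$, its *children* are the blocks $X^j=S_j(X_{l-1})$, with hubs $o_j$. Let $E_X$ be the set of edges of $T$ having an inner point of $X$ as an end point.

**Lemma 2.3.** *If $M$ is large enough, the following holds for every block $X$.*

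(a) *If a triangle of $T$ has an inner point of $X$ as a vertex, then its circumdisc lies in $P$ and all its vertices belong to $X$.*

(b) *If $X$ has positive height, then $E_X$ is the disjoint union of the sets $E_{X^j}$ and of*

1. *the fan edges, from $o$ to every point of every chain;*
2. *the lever edges, from every point of $C_j$ to $o_j$;*
3. *the short edges, of length $O(\eta)$, which are the edges between consecutive chain points, the sides of the small triangles of each child, and one to three edges from each $o_j$ to the pin of $X^j$;*
4. *at most $C$ further edges, of length at least $1/C$, whose end points are ends of chains or outer points of $X$ or of its children.*

*Proof.* The only vertices in $P$ are those of $X$. For $S(X_k)$ this holds because $S(P)$ lies inside a grid cell. It passes from a block to its children by (2.7), since $\operatorname{int}\Omega_j\subset P$ contains no points of $X$ other than those of $X^j$. Now (a) follows from Lemma 2.2.

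Let $p,p'$ be consecutive points of $C_j$. We claim that $opp'$ and $o_jpp'$ are triangles of $T$.

Since $o\in\Delta$, the part of the circumdisc of $opp'$ on the same side of $pp'$ as $o$ lies in $\Delta\cup\{p,p'\}$. The other part lies in the disc with diameter $pp'$. These sets contain no vertices besides $o,p,p'$.

As $M\to\infty$, the circumdisc of $o_jpp'$ tends to the disc which is tangent to $\Gamma$ at $p_j$ and has $S_j(0)$ on its boundary. By (2.6) this disc has diameter $s_j$, so it lies in $\Omega_j$ and misses $S_j(\overline{U'})$. For large $M$ we thus need only exclude the other points of $C_j$ and the pin of $X^j$. The former are excluded because the circumdisc meets $\Gamma$ only in the short arc $pp'$. As for the pin, the limiting centre is at height $s_j/2$ above the tangent at $p_j$, while $S_j(0)$ is at the smaller height $s_j^3$. The pin lies in the direction $-n_j+O(\eta)$ from $o_j$, so it is outside the circumdisc. This proves the claim.

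Thus all fan edges, lever edges, and chain edges are present, and a chain point which is not an end has exactly four neighbours. The small triangles have empty circumdiscs. The nearest neighbour of $o_j$ belongs to its pin and is therefore joined to $o_j$.

By (a), applied to the children, any remaining edge has its end points among the boundedly many points named in item 4. It cannot join the two ends of one chain, as it would cross a fan edge. Its end points therefore have distinct limits as $M\to\infty$, so its length is bounded below. ∎

Let $y$ be a field on the outer points of a block $X$, and let $|y|$ be its maximum norm. Let $Hy$ be the extension of $y$ to $X$ which minimizes $\sum_{e\in E_X}q_e$. It is unique, since the edges at each inner point span $R^2$. In the coordinates of $X$ put

$$Q_X(y)=\sum_{e\in E_X}q_e(Hy),\qquad R_X(y)=\sum_{e\in E_X}b_e(Hy).$$

Then $Q_X$ is a nonnegative quadratic form and $R_X$ is linear. Both vanish at height 0. When changing coordinates we apply only the orthogonal part of the similarity to the vectors of a field. Thus $b_e$ is unchanged, while $q_e$ scales as an inverse length. Let $y^0$ be the field equal to $(1,0)$ at the hub and to zero at the other outer points.

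**Lemma 2.4.** *If $M$ is large enough, every block $X$ of height $l$ satisfies $\|R_X\|\le M\,R_X(y^0)$, and $R_X(y^0)\ge2^l$ if $l\ge1$.*

*Proof.* Extend $y$ by zero. Only the $\Lambda M$ fan edges, whose length exceeds $5/4$, and the edges of type 4 then contribute. Hence, for large $M$ and every block,

$$Q_X(y)\le\Lambda M|y|^2. \tag{2.8}$$

We use induction on $l$, the case $l=0$ being trivial. All requirements on $M$ will be independent of the block. Let $l\ge1$ and put $\rho_j=R_{X^j}(y^0)\ge0$.

First let $|y|\le1$ be arbitrary, and put $w=Hy$. Let $y_j$ be the restriction of $w$ to the outer points of $X^j$, in the coordinates of $X^j$. By minimality, $w$ agrees on $X^j$ with the extension $Hy_j$.

We apply (2.8) to each type of edge. On a short edge it gives $\alpha,\beta=O(M^{-3/2})$. In particular $w=O(M^{-3/2})$ on the small triangles of the children. The chain edges and fan edges together give

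$$\sum_{p\in C_j}|w_p|^2\le CM,\qquad w_p=\zeta_pn_j+O(M^{-3/2})\quad(p\in C_j), \tag{2.9}$$

where $\zeta_p=n_j\cdot w_p$. Since $Mr_j$ lever edges end at $o_j$, the component of $w_{o_j}$ along at least one of them is $O(1)$. Its component along an edge to the pin is $O(M^{-3/2})$. Therefore, with $\xi_j=\tau_j\cdot w_{o_j}$,

$$y_j=\xi_jy^0+O(M^{-3/2}),\qquad |\xi_j|\le C. \tag{2.10}$$

Let $\Sigma$ be the sum of $b_e(w)$ over the edges of types 1–4. By (2.9) and (2.10), $\Sigma=O(M)$. The induction hypothesis now gives

$$R_X(y)=\Sigma+\sum_j\bigl(\xi_j+O(M^{-1/2})\bigr)\rho_j,\qquad \|R_X\|\le C\Bigl(M+\sum_j\rho_j\Bigr). \tag{2.11}$$

Next take $y=y^0$. We fix $j$, drop it from $r,s,c,\varphi,\xi$, and put $\omega=c\xi/s$. By (2.5), (2.6), (2.9), and (2.10), up to errors $O(M^{-3/2})$ we have

$$\begin{aligned}
&\text{on the fan edge from } o \text{ to } p: && L=2\sin\varphi, && \alpha=\cos\varphi, && \beta=\zeta_p\sin\varphi;\\
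&\text{on the lever edge from } p \text{ to } o_j: && L=s^2, && \alpha=s\zeta_p, && \beta=s\omega .
\end{aligned}$$

We use two variations of the minimizer $w$. In the first, we vary $w_p$ in the direction $n_j$ at a point $p\in C_j$ which is not an end. The fan edge contributes $\frac12\cos\varphi+\zeta_p\sin\varphi$ to the derivative of $\sum q_e$, and the lever edge contributes $2\zeta_p+\omega$. The two chain edges have length $\eta$, and their directions have $n_j$-component $O(M\eta)$, so they contribute $O(M^{-1/2})$.

Let $\zeta$ be the mean of $\zeta_p$ over $C_j$. As $\zeta_p=O(M^{1/2})$ at the two ends, averaging gives

$$(2+\sin\varphi)\zeta+\omega+\tfrac12\cos\varphi=O(M^{-1/2}). \tag{2.12}$$

In the second, we vary $w$ by the extension $Hy^0$ belonging to the child $X^j$, taken as zero outside $X^j$. By (2.8), (2.10), and the Cauchy–Schwarz inequality, the edges of $E_{X^j}$ contribute $2\xi Q_{X^j}(y^0)/r+O(M^{-1/2})$. The lever edges contribute $Mr(c/s)(\zeta+2\omega)+O(M^{-1/2})$. The edges to the pin have length comparable to $\eta$, and their directions have $\tau_j$-component $O(\eta)$, so they contribute $O(M^{-3/2})$. Edges of type 4 contribute $O(M^{1/2})$. Division by $Mrc/s$ yields

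$$\zeta+(2+\gamma)\omega=O(M^{-1/2}),\qquad \gamma=\frac{2Q_{X^j}(y^0)}{\Lambda Mc^2}\in[0,3]. \tag{2.13}$$

Here we used $s^2=r^2/\Lambda$ and (2.8). From (2.12) and (2.13),

$$\omega=\frac{\cos\varphi}{2\bigl((2+\sin\varphi)(2+\gamma)-1\bigr)}+O(M^{-1/2}).$$

The fraction lies between $4/153$ and $9/104$. For large $M$ it follows that

$$\frac1{40}\le\omega\le\frac1{10},\qquad -\frac12\le\zeta\le0,\qquad \xi_j\ge\frac{s_j}{40}.$$

The fan and lever edges at $C_j$ contribute $Mr\bigl(\cos\varphi-\zeta\sin\varphi+s(\zeta-\omega)\bigr)+O(M^{-1/2})$ to $\Sigma$, and the edges of types 3 and 4 contribute $O(M^{1/2})$. Hence $\Sigma\ge\Lambda M/2$ for large $M$, and (2.11) gives

$$R_X(y^0)\ge\frac{\Lambda M}{2}+\frac1{80}\sum_js_j\rho_j. \tag{2.14}$$

Comparison with (2.11) shows that $\|R_X\|\le CR_X(y^0)\le MR_X(y^0)$. Finally $\sum_js_j=\sqrt\Lambda\ge160$, so (2.14) also gives $R_X(y^0)\ge2^l$. ∎

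*Proof of Theorem* 2.1. Fix $M$ so that Lemmas 2.3 and 2.4 hold. Constants may now depend on $M$, but not on $N$, $k$, or the choice of $T$.

Every circumradius in $T$ is at most $h$. Indeed, a Delaunay triangle with three grid vertices is half of a cell. A larger disc through a point of $S(X_k)$ would contain a disc of radius $h$ lying in the square, and so would have a grid point in its interior. Edges between grid points are sides or diagonals of cells, so chords can occur only in the four corner cells.

To bound the angles, attach a scale $t(x)$ to each vertex $x$. If $x$ is an inner point of some block, let $t(x)$ be the similarity ratio of the smallest such block. Otherwise let $t(x)=h$, and call $x$ a *top* vertex.

Every other vertex is at distance at least $t(x)/C$ from $x$. For a top vertex this is clear. In the other case, in the coordinates of the block, $x$ belongs to the fixed finite set $\bigcup_j(C_j\cup S_j(I))$. Every vertex outside this set lies in $I$, in some $S_j(Z)$, or outside $P$, and each of these sets has positive distance from it.

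By Lemma 2.3(a) and the preceding bound, triangles at $x$ have circumradius at most $Ct(x)$. Taking for $x$ an end of the shortest side of a triangle, we see from the law of sines that all angles are bounded below by a positive constant.

Now let $X=S(X_k)$, and use in (2.4) the field $w=Hy^0$, extended by zero. Outside $E_X$, only the edges from the hub to top vertices contribute. Their number is bounded and their lengths are at least $h/C$. By Lemma 2.4, $b(w)\ge2^k-C$.

On $E_X$ the field $w$ is orthogonal to all fields vanishing at the outer points. So the part of $q(v,w)$ coming from $E_X$ equals $(20/h)\,Q_X(v|_I,y^0)$. With (2.8) we obtain

$$2^k-C\le 2q(v,w)\le \frac Ch\max\{|v_i|:V_i\text{ a top vertex}\}.$$

For large $k$ some top vertex therefore has $|v_i|\ge2^kh/C$. By (2.1), $|u_{ij}\cdot v_i|\ge2^kh/C$ on one of its edges, and this edge has length at least $h/C$. On it $F-f$ is a cubic with end slope $u_{ij}\cdot v_i$, so Markov's inequality gives

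$$\max_E|F-f|\ge 2^kh^2/C. \tag{2.15}$$

Take $k=N$, and move the vertices not on the boundary by a sufficiently small generic amount. Then no four vertices lie on an empty circle, since no four boundary grid points do. The Delaunay triangulation $T_N$ of the new set is thus unique. It is combinatorially one of the finitely many Delaunay triangulations of $\mathcal V$, to all of which our estimates apply. The angles, the lengths, and the solution of (2.4) depend continuously on the vertices, and (i)–(iii) follow. ∎

*Remark* 2.1. The set $X_k$ has at most $C^k$ points. If $N$ is kept fixed, (2.15) shows that the error can grow like a positive power of the number of data.

*Remark* 2.2. By [1, Lemma 2.2 and Theorem 2.2], $F''$ is the orthogonal projection of $f''$ onto the span of the basic networks $B_{is}$, which replace the univariate hat functions. Here $f''\equiv2$. Hence the bound of [2] has no analogue for networks under a general minimum angle condition: even the projections of the constant function need not be uniformly bounded.

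## 3. The Constrained Network

We return to a general $f\in C^2(D)$ and consider the problem

$$\textit{minimize } \sigma(F) \textit{ over all } F\in C(E) \textit{ with } F''\ge0. \qquad(\mathbf P_c)$$

The data are not required to be convex with respect to $T$.

**Theorem 3.1.** *Let $T$ be a triangulation of a convex polygon, with all angles at least $\theta$ and at most $\nu$ chords. Assume that $\mu\lambda\le f''\le\lambda$ on $E$, where $\lambda,\mu>0$. Then $(\mathbf P_c)$ has a unique solution $F_c$. This solution and its gradient errors satisfy*

$$0\le F_c''\le C\lambda,\qquad |v_i|\le C\lambda h_i,\qquad \max_{e_{ij}}|F_c-f|\le C\lambda L_{ij}^2$$

*for all vertices and edges, where $C$ depends only on $\theta$, $\nu$, and $\mu$.*

We may take $\lambda=1$. Throughout this section $C$ denotes constants depending only on $\theta,\nu,\mu$. The proof uses three lemmas.

For a function $G$ which is affine on each edge, let $G_{ij}$ be its value at $V_i$ on $e_{ij}$. Let $\mathcal G$ be the space of such functions satisfying

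$$\sum_jG_{ij}u_{ij}=0\qquad\text{for every } i. \tag{3.1}$$

This is the span of the basic networks of [1]. We write $x_\pm=\max(\pm x,0)$. For strictly convex data the first lemma is Theorem 3.1 of [1]. We include the usual duality argument (cf. [6, 7]), which covers any $T$.

**Lemma 3.1.** *Problem $(\mathbf P_c)$ has a unique solution, and $F_c''=G_+$ for some $G\in\mathcal G$.*

*Proof.* If $F$ is any interpolating network with $F''\in L^2(E)$, and $G$ is affine on each edge, integration by parts gives

$$\int_{e_{ij}}G\,(F-f)''\,dt=-G_{ij}(F-f)'_{ij}(0)-G_{ji}(F-f)'_{ji}(0). \tag{3.2}$$

By linear algebra at each vertex, (2.2) is therefore solvable if and only if $(F-f)''$ is orthogonal to $\mathcal G$.

The functional $\int_E(\frac12G_+^2-Gf'')\,dt$ is at least $\int_E(\frac12G_+^2-G_++\mu G_-)\,dt$, so it attains its minimum on the finite-dimensional space $\mathcal G$. At a minimizer $G$, the function $G_+-f''$ is orthogonal to $\mathcal G$. Hence the interpolating network $F_c$ with $F_c''=G_+$ belongs to $C(E)$. For any admissible $F$,

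$$\int_EG_+(F''-G_+)\,dt\ge\int_EG\,(F''-G_+)\,dt=0,$$

and so $\sigma(F)\ge\sigma(F_c)+\int_E(F''-F_c'')^2\,dt$. ∎

Fix such a $G$ and put

$$a_{ij}=\int_0^1(1-t)\,G_+\bigl(V_i+t(V_j-V_i)\bigr)\,dt\ge0.$$

Define $a^*_{ij}$ in the same way with $f''$ in place of $G_+$, so that $\mu/2\le a_{ij}^*\le1/2$. Taylor's formula for $F_c-f$ gives

$$u_{ij}\cdot v_i=L_{ij}(a^*_{ij}-a_{ij}). \tag{3.3}$$

The next lemma contains the nonlinear effect that gives stability. By its first part, if $a_{ij}$ is bounded, a large positive value of $G$ at $V_i$ forces a negative value at $V_j$ of at least the order of its square.

**Lemma 3.2.** *On every edge the following holds.*

(i) *If $G_{ij}>0$, then $G_{ij}\le3a_{ij}+\bigl(3a_{ij}(G_{ji})_-\bigr)^{1/2}$.*

(ii) *If $G_{ij}<0$, then $|G_{ij}|\,a_{ij}^2\le a_{ji}^3$.*

(iii) *If $a_{ij}>a_{ji}$, then $G_{ij}\ge2a_{ij}$.*

*Proof.* Write $g,g',a,a'$ for $G_{ij},G_{ji},a_{ij},a_{ji}$.

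(i) Put $\varepsilon=g/(g+g'_-)$. Then $G_+\ge g(1-t/\varepsilon)_+$, so $a\ge g\varepsilon/3$. This says that $g^2\le3a(g+g'_-)$, which implies (i).

(ii) If $g'\le0$, then $a=0$. Otherwise put $\varepsilon=g'/(g'+|g|)$. Then $a=g'\varepsilon^2/6$, $a'\ge g'\varepsilon/3$, and $|g|\le g'/\varepsilon$. Hence $|g|a^2\le(g'\varepsilon)^3/36\le a'^3$.

(iii) If $g\le g'$, then $G_+$ is nondecreasing and $a\le a'$. So $g>g'$, and $0<a\le g_+/2$. ∎

We next locate the vertices at which the gradient error could be large. Put $\delta_i=|v_i|/h_i$. By (2.1) and (3.3),

$$a_{ij}\le\tfrac12+C\delta_i. \tag{3.4}$$

Given a threshold $\delta_0$, call $V_i$ *large* if $\delta_i>\delta_0$. Call two large vertices *linked* if they are joined by an edge on which $G_+\not\equiv0$.

**Lemma 3.3.** *There is a threshold $\delta_0=\delta_0(\theta)$ such that every connected component of the graph of large vertices and links has at most $12\nu+9$ vertices.*

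*Proof.* By (3.3), $u_{ij}\cdot v_i\le h_i/2$ for all $j$. Suppose that $\delta_i>1/(2\sin(\theta/2))$. Then no edge at $V_i$ lies in the sector of opening $\pi-\theta$ centred on the direction $v_i$. The angles of $T$ are at most $\pi-2\theta$, so $V_i$ is a boundary vertex and this sector lies in the exterior angle. In particular $\delta_i$ is bounded at interior vertices.

An interior edge at such a boundary vertex makes an angle of at least $\theta$ with both boundary edges. Its angle with $-v_i$ is therefore at most $\pi/2-\theta/2$, and (3.3) gives $a_{ij}\ge\delta_i\sin(\theta/2)$.

Call a boundary vertex *regular* if it has at least one interior edge and no chord. The interior edges at a regular vertex $V_i$ lead to interior vertices, so their $a_{ji}$ are bounded in terms of $\theta$, by (3.4). We can thus choose $\delta_0>1/(2\sin(\theta/2))$ so that, at a large regular vertex, $a_{ij}>a_{ji}$ on all interior edges. By Lemma 3.2(iii), $G_{ij}>0$ on these edges.

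Their contribution to (3.1) is then a nonzero vector pointing strictly into the angle of $D$ at $V_i$. This angle is at most $\pi$, because $D$ is convex. So (3.1) can hold only if the angle is less than $\pi$ and $G_{ij}<0$ on both boundary edges.

An edge between two large regular vertices is a boundary edge, and $G$ is negative at both its ends. Hence two such vertices are never linked. A boundary vertex which is not regular is an end of a chord or has degree two. There are at most $2\nu$ of the first kind. There are at most $2\nu+3$ of the second, since the side opposite such a vertex is a chord unless $T$ is a single triangle. Each of these vertices is linked to at most two regular ones, and the bound follows. ∎

*Proof of Theorem* 3.1. Put

$$A=\max_{ij}a_{ij},\qquad \kappa=\max_{ij}(G_{ij})_-,\qquad W_{ij}=G_{ij}(a_{ij}-a^*_{ij}).$$

We shall bound each of $A$ and $\kappa$ in terms of the other. Taking the inner product of (3.1) with $v_i$ and using (3.3), we get

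$$\sum_jL_{ij}W_{ij}=0\qquad\text{for every } i. \tag{3.5}$$

If $G_{ij}\ge0$, then $W_{ij}$ can be negative only when $a_{ij}<1/2$. By Lemma 3.2(i),

$$W_{ij}\ge-(1+\sqrt\kappa)\qquad\text{if } G_{ij}\ge0. \tag{3.6}$$

By Lemma 3.2(ii),

$$W_{ij}\ge\frac\mu2|G_{ij}|-|G_{ij}|^{1/2}a_{ji}^{3/2}\ge\frac\mu4|G_{ij}|-\frac{a_{ji}^3}{\mu}\qquad\text{if } G_{ij}<0. \tag{3.7}$$

If $\kappa>0$, apply (3.5) at a vertex where some $G_{ij}$ equals $-\kappa$. The edges there are bounded in number and comparable in length. Hence (3.6) and (3.7) give $\kappa\le C(1+\sqrt\kappa+A^3)$. In all cases, therefore,

$$\kappa\le C(1+A^3). \tag{3.8}$$

At a vertex which is not large, $a_{ij}\le C$ by (3.4). Let $\mathcal S$ be a component as in Lemma 3.3, and add the equations (3.5) over $V_i\in\mathcal S$. There are two kinds of terms.

If both ends of $e_{ij}$ lie in $\mathcal S$, then by (3.2) and $0\le f''\le1$,

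$$L_{ij}(W_{ij}+W_{ji})=\int_{e_{ij}}G\,(G_+-f'')\,dt\ge\frac12\int_{e_{ij}}(G_+^2-1)\,dt\ge\frac{L_{ij}}2\bigl(a_{ij}^2+a_{ji}^2-1\bigr).$$

The last step uses that $a_{ij}+a_{ji}$ is the mean of $G_+$ on the edge.

If $V_i\in\mathcal S$ and $V_j\notin\mathcal S$, then either $V_j$ is not large or $G_+\equiv0$ on the edge. In both cases $a_{ji}\le C$. If $a_{ij}>\max(a_{ji},1)$, Lemma 3.2(iii) gives $W_{ij}\ge a_{ij}^2$. Otherwise $a_{ij}\le C$, and we use (3.6) or (3.7). Either way,

$$W_{ij}\ge a_{ij}^2-C(1+\sqrt\kappa).$$

By Lemma 3.3 and (2.1), the edges meeting $\mathcal S$ are bounded in number and comparable in length. Since the sum is zero, $a_{ij}^2\le C(1+\sqrt\kappa)$ for all $V_i\in\mathcal S$. This holds for every component, and with (3.8) we obtain

$$A^2\le C(1+\sqrt\kappa)\le C(1+A^{3/2}).$$

Hence $A\le C$, and then $\kappa\le C$. Lemma 3.2(i) now gives $F_c''=G_+\le C$. The bound for $v_i$ follows from (3.3) and (2.1). The bound for $F_c-f$ follows because this function vanishes at both ends of each edge and has a bounded second derivative. ∎

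*Remark* 3.1. On an edge whose ends are both interior vertices, the estimate of $|F_c-f|$ needs neither minimality nor $\mu>0$. The first paragraph of the proof of Lemma 3.3 bounds $a_{ij}$ there for every edge convex member of $C(E)$, and a convex curve lies between its secant and its tangents. Minimality and strong convexity are used to reach the boundary and to bound the second derivative.

Applying Theorem 3.1 with $\lambda=2$, $\mu=1$, and $\nu=4$ to the triangulations of Theorem 2.1, we obtain the answer to the question of the introduction.

**Corollary 3.1.** *For the strictly convex data taken from $f=x^2+y^2$ on the Delaunay triangulations $T_N$,*

$$\max_E|F_c-f|=O(N^{-2}),\qquad\text{whereas}\qquad \max_E|F-F_c|\to\infty\quad\text{as } N\to\infty .$$
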